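# Enhanced storage with errors in scale-free Hopfield networks: a short proof at finite pattern number, and failure at extensive storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Park and Kahng argued by the replica method that the storage capacity of a scale-free Hopfield network grows without bound, at the price of some errors, as the degree exponent $\gamma$ approaches two. We prove this effect directly from the Hamiltonian in the following form. Keep the mean degree $K\ge1$, the number of patterns $p$ and the temperature $T>0$ fixed as the size $N$ tends to infinity, and measure equilibrium retrieval by the degree-weighted overlap. Then the error rate is positive, but for every $p$ it tends to zero as $\gamma\downarrow2$. For each $2<\gamma<5/2$, the overlap is nonzero for any $p$ once $T$ is large, and for any $p/K$ and $T$ once $K$ is large. The proof freezes the hubs and uses no replicas. The original claim is made for $p=aN$ at fixed $K$. We show that in this form it is false, since the equilibrium overlap vanishes. Finally, taking the replica-symmetric equations as given, we prove that their zero-temperature capacity diverges with $N$ exactly when $2<\gamma\le5/2$.

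## Introduction

An associative memory recovers a stored item from a weak cue. In the Hopfield model [1], the items are binary patterns written into the synapses by the Hebbian rule, and recall means that the network settles near one of them. Patterns that share synapses interfere, so only a limited number can be recalled. Amit, Gutfreund and Sompolinsky computed this limit for the fully connected network by the replica method [2]. A proof of a general formula for the free energy of that network appeared only recently [3].

On scale-free (SF) networks, whose degree distribution decays as $k^{-\gamma}$, simulations show that the hubs hold their part of a pattern especially well [4]. A replica-symmetric analysis with finitely many patterns predicts that a retrieval phase always exists for $\gamma\le3$ [5]. A mean-field theory of the dynamics singles out the moment of order $3/2$ of the degrees, and hence the value $\gamma=5/2$ [6]. Rigorous results cover Erdős–Rényi (ER) graphs of growing degree [7] and power-law graphs with $\gamma>3$ and growing degree [8].

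Kim, Park and Kahng (KPK) [9] considered $p=aN$ patterns on Chung–Lu networks of fixed mean degree. They derived replica-symmetric equations and concluded that, near $\gamma=2$, retrieval survives at arbitrarily large storage with a nonzero error rate. They state no formal theorem, and we take this conclusion as their main result. We know of no earlier rigorous proof of it.

The aim of this paper is to prove it by elementary means, as far as it is true. **The literal statement, for the network with $p=aN$ and fixed $K$, cannot be proved: Theorem 2 shows that its retrieval phase does not exist.** Two forms of the result do hold. Theorem 1 establishes enhanced storage with errors in the network itself, with $p$ arbitrarily large but independent of $N$. Theorem 3 establishes the conclusion for the KPK equations, at every $a$ and every temperature, whenever $2<\gamma\le5/2$.

Theorem 1 uses nothing from the replica calculation. The replica limit, the Gaussian transformations, the saddle point and the symmetry ansatz are replaced by one comparison. Suppose the hubs form a fraction $\varepsilon$ of the neurons and carry a fraction $W$ of the total degree. Freezing them to a pattern gains an energy $W^2/2$ per neuron. It costs about $T\varepsilon$ in entropy and $\sqrt{\varepsilon Wp/K}$ in interference. The gain wins if $\varepsilon\ll W^3$, which can be arranged when $\gamma<5/2$.

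The tools are known. We split the Hamiltonian into mean and fluctuation as in [7]. We use Lindeberg's replacement method as in [10] (see [11] for a related comparison on sparse graphs), together with the gauge symmetry of spin glasses [12]. One step is a form of the Friedgut–Kalai–Naor theorem [13, 14], which we prove in full. Counting the information in the synapses is an old idea [15], and the reduction of the zero-temperature equations to one variable follows [2].

## Results

### Model Development

#### Hopfield model on a given network

The neurons have states $S_i=\pm1$, and neuron $i$ stores the bits $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$. On a graph $G$ with adjacency matrix $A$, the energy is

$$
\mathcal H(S)=-\sum_{i<j}J_{ij}S_iS_j,\qquad J_{ij}=\frac{A_{ij}}{K}\,\xi_i\cdot\xi_j .
$$

We write $\beta=1/T$, $Z=\sum_S e^{-\beta\mathcal H(S)}$, and $\langle\cdot\rangle$ for the Gibbs average. Throughout, $K\ge1$ does not depend on $N$.

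#### Ensemble of networks and stored patterns

The ensemble is that of [9], and $\mathbb E$ denotes the average over it. The bits are independent fair signs. The edges are independent of each other and of the bits, with probabilities

$$
f_{ij}=1-e^{-\lambda_{ij}},\qquad \lambda_{ij}=NKw_iw_j .
$$

The weights $w_1\ge\dots\ge w_N$ sum to one and are specified in Methods. Their essential property is

$$
\sum_{i\le\varepsilon N}w_i\longrightarrow\varepsilon^{\theta},\qquad \theta=\frac{\gamma-2}{\gamma-1}. \tag{1}
$$

We put $x_i=Nw_i$ and $[g(x)]=N^{-1}\sum_i g(x_i)$. The ER network is the case $\gamma=\infty$, where $x_i=1$.

### Analytic solutions

#### The order parameter

As in [9], the overlaps are weighted by degree:

$$
M^\mu(S)=\sum_i w_i\xi_i^\mu S_i,\qquad M=(M^1,\dots,M^p).
$$

To select a pattern we apply a weak field along it and remove the field after the thermodynamic limit:

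$$
\psi_N(h)=\frac1N\,\mathbb E\ln\big\langle e^{hNM^1}\big\rangle,\qquad
m=\lim_{h\downarrow0}\,\liminf_{N\to\infty}\frac{\psi_N(h)}h,\qquad n_e=\frac{1-m}2 .
$$

The function $\psi_N$ is even and convex and vanishes at zero. Hence $\psi_N(h)/h$ is nondecreasing for $h>0$, and $m\in[0,1]$ is well defined. By symmetry, $m$ and the error rate $n_e$ are the same for every pattern.

In the retrieval phase of [9], states with a positive overlap minimize the free energy per neuron. Such states have Gibbs weight $e^{-o(N)}$, so that phase requires $m>0$.

#### Retrieval phase and error rates

**Theorem 1 (enhanced storage with errors).** *Let $2<\gamma<5/2$, and let $p$ and $T>0$ be independent of $N$.*

*(i) The error rate satisfies*

$$
0<n_e\le 81\sqrt p\;\theta\ln(1/\theta)+7T\theta^2 .
$$

*In particular, $n_e\to0$ as $\gamma\downarrow2$, for every $p$, $K$ and $T$.*

*(ii) For every $p$ and $K$, we have $m>0$ at all sufficiently large $T$.*

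*(iii) For every $T$ and every $\alpha_0>0$, if $K$ is sufficiently large then $m>0$ for all $p\le\alpha_0K$.*

The proof is in Sections 1 and 2 of the Supporting information. The next theorem, proved in Section 3, limits the storage from above.

**Theorem 2 (no retrieval phase at extensive storage).** *For every $\gamma\in(2,\infty]$, all $N$ and $p$, and all $T,h>0$,*

$$
\psi_N(h)\le\frac{K\ln(p+1)}{2p}+[\ln\cosh(hx)]. \tag{2}
$$

*Consequently $m=0$ whenever $p\to\infty$ with $N$, and in particular for $p=\lfloor aN\rfloor$ with $a>0$. On the ER network with fixed $p$, we have $m^2\le K\ln(p+1)/p$.*

Together these theorems quantify the enhancement. Fix $K$, $T$ and a tolerated error rate $\delta\in(0,1/2)$. The ER network can meet this tolerance only if $p/\ln(p+1)\le K/(1-2\delta)^2$. For $\gamma$ near two, an SF network with the same $K$ meets it for all

$$
p\le\Big(\frac{\delta}{162\,\theta\ln(1/\theta)}\Big)^2,
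$$

and this number diverges as $\gamma\downarrow2$.

Theorem 2 contradicts the phase diagrams of [9] as descriptions of the network at $a>0$. In Eq. (21) of that paper (arXiv version), the Boltzmann factor of an edge is expanded pattern by pattern and truncated. Its exponent is typically of size $\sqrt p/(KT)$, which diverges when $p=aN$.

#### The replica-symmetric equations

We write $\hat m$ for the overlap in the KPK equations, to distinguish it from the true overlap $m$. At $T=0$ the equations are

$$
\hat m=\Big[x\,\mathrm{erf}\Big(\hat m\sqrt{\tfrac{x}{2ar}}\Big)\Big],\quad
K(1-q)=\Big[\sqrt{\tfrac{2x}{\pi ar}}\,e^{-x\hat m^2/2ar}\Big],\quad
r=\frac q{(1-K+Kq)^2}. \tag{3}
$$

At $T>0$, put $b=K\tanh(\beta/K)$ and $\eta=b(z\sqrt{xar}+x\hat m)$, where $z$ is a standard Gaussian variable. The equations are then

$$
\hat m=[x\,\mathbb E_z\tanh\eta],\qquad q=[x\,\mathbb E_z\tanh^2\eta],\qquad r=\frac q{(1-b+bq)^2}. \tag{4}
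$$

**Theorem 3 (capacity of the equations).**

*(i) For every $N$ there is a number $a_c>0$ such that (3) has a solution with $\hat m>0$ for all $0<a<a_c$ and for no $a>a_c$. It satisfies*

$$
\sqrt{2/\pi}\,[x^{3/2}]-1\le\sqrt{a_c}\le\sqrt{2/\pi}\,[x^{3/2}].
$$

*As $N\to\infty$, $a_c$ diverges if $2<\gamma\le5/2$ and stays bounded if $\gamma>5/2$.*

*(ii) Let $2<\gamma\le5/2$, $a>0$ and $T\ge0$. There is $c>0$ such that, for all large $N$, the equations have a solution with $c\le\hat m\le1-c$.*

*(iii) Let $\gamma$ be sufficiently close to two, and replace $[\cdot]$ by its limit as $N\to\infty$. Then (3) has exactly one solution with $\hat m>0$ for each $a>0$. Its error rate $(1-\hat m)/2$ increases continuously from $0$ to $1/2$ as $a$ runs over $(0,\infty)$.*

The proof is in Sections 4 and 5 of the Supporting information.

## Conclusion and Discussion

At fixed $K$, the number of patterns that can be retrieved in equilibrium with a given accuracy diverges as $\gamma\downarrow2$. At fixed $\gamma$, it does not grow with $N$. The accuracy is weighted by degree, so a small error rate means that the hubs are correct. It does not mean that most neurons are.

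Several things are not proved here. For the network at fixed $\gamma$ and $K$, we do not know whether $m>0$ for every $p$ at low temperature. Parts (ii) and (iii) of Theorem 1 do not exclude states that overlap several patterns. Theorems 1 and 2 concern equilibrium at $T>0$, and say nothing about metastable states or dynamics, although the bounds in Theorems 1(i) and 2 persist as $T\downarrow0$. Theorem 3 solves the KPK equations without deriving them, and we do not certify the numerical values plotted in [9] for $N=1000$.

## Methods

### Construction of scale-free networks

Let $\nu=1/(\gamma-1)=1-\theta$ and $w_i\propto(i+i_0-1)^{-\nu}$, where $1\le i_0=o(N)$ for large $N$. This covers both the Chung–Lu model and the static model used in [9].

Comparison with an integral gives $\sum_{i\le\varepsilon N}(i+i_0-1)^{-\nu}\sim(\varepsilon N)^\theta/\theta$. This proves (1). It also gives $x_i\le C(N/i)^\nu$ and $x_{\lceil tN\rceil}\to\theta t^{-\nu}$ for $0<t\le1$. Hence $\sum_iw_i^2\le w_1\to0$. By dominated convergence,

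$$
[g(x)]\longrightarrow[g(x)]_\infty:=\int_0^1g(\theta t^{-\nu})\,dt
$$

for every continuous $g$ on $[0,\infty)$ of at most linear growth. The moment $[x^{3/2}]$ stays bounded if $\gamma>5/2$. If $\gamma\le5/2$, then $[x^{3/2}]_\infty=\infty$, and $[x^{3/2}]\to\infty$ by Fatou's lemma.

We also have

$$
\sum_{i<j}(\lambda_{ij}-f_{ij})=o(N). \tag{5}
$$

Indeed, $0\le\lambda_{ij}-f_{ij}\le\min(\lambda_{ij},\lambda_{ij}^2)$. For any $\varepsilon>0$, the pairs with $i\le\varepsilon N$ contribute at most $NK(\varepsilon^\theta+o(1))$. The other pairs have $\lambda_{ij}=O(1/N)$ and contribute $O(1)$.

### Two standard inequalities

Both can be found in [16].

*Bounded differences.* Let $F_1,\dots,F_n$ be functions of independent fair signs, all with the same mean. Suppose that flipping sign $k$ changes each of them by at most $2c_k$. Then $\mathbb Ee^{t(F_j-\mathbb EF_j)}\le e^{t^2\sum_kc_k^2/2}$, and therefore

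$$
\mathbb E\max_jF_j\le\mathbb EF_1+\Big(2\ln n\sum_kc_k^2\Big)^{1/2}. \tag{6}
$$

*Efron–Stein.* If $F$ is a function of independent variables, and $F^{(k)}$ is its value after variable $k$ is resampled, then $\operatorname{Var}F\le\frac12\sum_k\mathbb E(F-F^{(k)})^2$.

## Supporting information

### 1 Freezing the hubs

Fix $p$ and $T>0$, and set

$$
\alpha=\frac pK,\qquad \kappa=\min\Big(\sqrt p,\ \frac{\alpha^{3/2}}{T^2\sqrt K}\Big),\qquad Q=\liminf_{N\to\infty}\mathbb E\langle|M|^2\rangle .
$$

We prove that for every $\varepsilon\in(0,1)$, with $W=\varepsilon^\theta$,

$$
Q\ge W^2-2T\varepsilon-3\sqrt{\alpha\varepsilon W}-4\kappa(1-W^2). \tag{7}
$$

The neurons $i\le\varepsilon N$ are called hubs.

**Signal and noise.** Let $Y_{ij}=(A_{ij}-f_{ij})\,\xi_i\cdot\xi_j/K$ and $X(S)=\sum_{i<j}Y_{ij}S_iS_j$. Given the patterns, the $Y_{ij}$ are independent and centered. By (5) and $\sum_iw_i^2\to0$,

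$$
-\mathcal H(S)=\tfrac N2|M(S)|^2+X(S)+o(N),
$$

uniformly in the state, the graph and the patterns. Put $Z_0=\sum_Se^{\beta X(S)}$. Jensen's inequality applied to $Z_0/Z=\langle e^{\beta(X+\mathcal H)}\rangle$ gives

$$
\tfrac{\beta N}2\,\mathbb E\langle|M|^2\rangle\ge\mathbb E\ln Z-\mathbb E\ln Z_0-o(N). \tag{8}
$$

**Making the noise symmetric.** For a pair of hubs, let $\tilde Y_{ij}=Y_{ij}-Y'_{ij}$, where $Y'$ uses an independent copy of the graph and the same patterns. For every other pair, let $\tilde Y_{ij}$ be $Y_{ij}$ times a new independent fair sign. Given the patterns, the $\tilde Y_{ij}$ are independent and symmetric.

We bound the cost of the second kind of replacement. As a function of one variable $y=\beta Y_{ij}$, each log-partition function below has the form $\ln(c_+e^y+c_-e^{-y})$ with $c_\pm\ge0$. Its first and third derivatives are at most one in absolute value. Given the patterns, $Y_{ij}$ and $\tilde Y_{ij}$ have the same first two moments. The Lipschitz bound and Taylor's formula therefore show that one replacement changes the expectation by at most

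$$
\min\big(\beta\,\mathbb E|Y_{ij}|,\ \tfrac13\beta^3\,\mathbb E|Y_{ij}|^3\big)\le2\beta\kappa\lambda_{ij}/K .
$$

Here we used $\mathbb E|A_{ij}-f_{ij}|^k\le2\lambda_{ij}$ for $k=1,3$, together with $\mathbb E|\xi_i\cdot\xi_j|\le\sqrt p$ and $\mathbb E|\xi_i\cdot\xi_j|^3\le\sqrt3\,p^{3/2}$. Replacing these couplings one at a time costs at most

$$
\Delta=\beta\kappa N(1-W^2)+o(N).
$$

For a configuration $\tau$ of the hubs, define

$$
\tilde Z_\tau=\sum_{S:\ S=\tau\text{ on the hubs}}\exp\Big(\beta\sum_{i<j}\tilde Y_{ij}S_iS_j\Big).
$$

Write $\tilde Z_*$ for the case where $\tau$ agrees with $\xi^1$, and $\langle\cdot\rangle_*$ for the corresponding Gibbs average.

**The gain.** Keep in $Z$ only the states that agree with $\xi^1$ on the hubs. The noise between hubs then adds a term of mean zero to the logarithm, whether we use $Y$ or $\tilde Y$. Replacing the other couplings and applying Jensen's inequality gives

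$$
\mathbb E\ln Z\ge\mathbb E\ln\tilde Z_*+\tfrac{\beta N}2\big(\mathbb E\langle M^1\rangle_*\big)^2-\Delta-o(N). \tag{9}
$$

If $j$ is not a hub, reversing all couplings $\tilde Y$ at $j$ reverses $\langle S_j\rangle_*$ and preserves their law given the patterns. So only the hubs contribute to $\mathbb E\langle M^1\rangle_*$, which equals $W+o(1)$.

**The cost.** The function $\ln Z_0$ is convex in the couplings, so subtracting the centered variables $Y'_{ij}$ cannot decrease its mean. Hence

$$
\mathbb E\ln Z_0\le\mathbb E\ln\sum_\tau\tilde Z_\tau+\Delta\le\mathbb E\max_\tau\ln\tilde Z_\tau+\varepsilon N\ln2+\Delta .
$$

Condition on the patterns, on all $|\tilde Y_{ij}|$, and on the couplings between non-hubs. What remains is an independent fair sign for each pair containing a hub. Flipping $\tau_i$ is undone by flipping the signs at $i$, so all $\ln\tilde Z_\tau$ have the same conditional mean. One sign changes each of them by at most $2\beta|\tilde Y_{ij}|$.

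Since $\mathbb EY_{ij}^2\le\alpha Nw_iw_j$, the sum over these pairs satisfies

$$
\mathbb E\sum\tilde Y_{ij}^2\le\alpha N\big(W^2+W(1-W)\big)+o(N)=\alpha NW+o(N).
$$

Applying (6) with $n\le2^{\varepsilon N}$, and then the concavity of the square root, we obtain

$$
\mathbb E\ln Z_0\le\mathbb E\ln\tilde Z_*+\beta N\sqrt{2\alpha\varepsilon W\ln2}+\varepsilon N\ln2+\Delta+o(N). \tag{10}
$$

Insert (9) and (10) into (8). The spin-glass free energy $\mathbb E\ln\tilde Z_*$ cancels, so it never has to be computed. Since $2\ln2<2$ and $2\sqrt{2\ln2}<3$, inequality (7) follows. ∎

### 2 Dependence of the error rate on degree exponent

We first pass from the vector $M$ to a single pattern by showing that

$$
m\ge\max\big(Q/p,\ 7Q-6\big). \tag{11}
$$

**The field selects the largest overlap.** Let $M_*=\max_\mu|M^\mu|\le1$ and

$$
L_\mu=\ln\langle e^{hNM^\mu}\rangle=\ln\langle\cosh(hNM^\mu)\rangle .
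$$

The $L_\mu$ have the same law. Resampling $A_{ij}$ changes $L_\mu$ by $O(1)$, and does so with probability at most $2\lambda_{ij}$. Resampling $\xi_i$ changes it by $O(k_i+x_i)$, where the degree $k_i$ satisfies $\mathbb Ek_i^2\le Kx_i+K^2x_i^2$. By Efron–Stein, $\operatorname{Var}L_\mu=O(N+\sum_ix_i^2)=o(N^2)$.

Since $\sum_\mu e^{L_\mu}\ge\frac12\langle e^{hNM_*}\rangle$, it follows that

$$
\mathbb EL_1=\mathbb E\max_\mu L_\mu-o(N)\ge hN\,\mathbb E\langle M_*\rangle-o(N).
$$

Thus $m\ge\liminf\mathbb E\langle M_*^2\rangle\ge Q/p$.

**A long overlap vector points along one pattern.** Let $u\in\mathbb R^p$ be a unit vector, and let $v$ be uniform on $\{\pm1\}^p$. Put $R=|u\cdot v|$ and $U=R^2-1=2\sum_{\mu<\mu'}u_\mu u_{\mu'}v_\mu v_{\mu'}$. Expanding,

$$
B:=\mathbb E_vU^2=2\sum_{\mu\ne\mu'}u_\mu^2u_{\mu'}^2,\qquad
\mathbb E_vU^3=8\sum_{\mu,\mu',\mu''\text{ distinct}}u_\mu^2u_{\mu'}^2u_{\mu''}^2\le4B .
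$$

We have $U=(R-1)(R+1)$ and $(R+1)^2\le2U+4$. By Cauchy–Schwarz,

$$
B^2\le\mathbb E_v(R-1)^2\cdot\mathbb E_v\big((2U+4)U^2\big)\le2(1-\mathbb E_vR)\cdot12B .
$$

Hence $\max_\mu u_\mu^2\ge\sum_\mu u_\mu^4=1-B/2\ge1-12(1-\mathbb E_vR)$.

Now write $M=|M|u$. Then $|M|\le\sum_iw_i|u\cdot\xi_i|\le\mathbb E_vR+\delta_N$, where

$$
\delta_N=\sqrt p\sum_{v}\Big|\sum_{i:\,\xi_i=v}w_i-2^{-p}\Big| .
$$

This error does not depend on $S$, and $\mathbb E\delta_N\to0$ because $\sum_iw_i^2\to0$. Therefore

$$
M_*^2+12p\,\delta_N\ge|M|^2-12|M|^2(1-|M|)\ge7|M|^2-6 .
$$

In the last step, the difference between the two sides is $6(1-|M|)^2(1+2|M|)$. This proves (11).

**Proof of Theorem 1.** The assumption $\gamma<5/2$ means $\theta<1/3$.

For (i), take $\varepsilon=\theta^2$, so that $1-W^2\le4\theta\ln(1/\theta)$. Since $\kappa\le\sqrt p$, $\alpha\le p$ and $\ln(1/\theta)>1$, inequality (7) gives

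$$
1-Q\le23\sqrt p\,\theta\ln(1/\theta)+2T\theta^2 .
$$

By (11), $n_e\le\frac72(1-Q)$, which yields the upper bound.

For the lower bound, neuron $i$ is isolated with probability at least $e^{-Kx_i}$. An isolated neuron contributes $\ln\cosh(hx_i)$ to $L_1$, and the other neurons together contribute at most the sum of their $hx_i$. Thus

$$
\psi_N(h)\le h-\big[e^{-Kx}\big(hx-\ln\cosh(hx)\big)\big].
$$

By dominated convergence, $m\le1-[xe^{-Kx}]_\infty<1$.

For (ii) and (iii), put $\ell=TW$ and $\rho=\varepsilon/W^3=W^{1/\theta-3}$. Note that $\rho\to0$ as $W\to0$. Inequality (7) gives

$$
\frac Q{W^2}\ge1-2\ell\rho-3\sqrt{\alpha\rho}-\frac{4\alpha^{3/2}}{\ell^2\sqrt K}.
$$

For (ii), fix $\ell$ so large that the last fraction is below $1/2$, and let $T\to\infty$ with $W=\ell/T$. For (iii), fix $W$ so small that $2TW\rho+3\sqrt{\alpha_0\rho}<1/2$, and let $K\to\infty$. In both cases $Q$ is eventually positive, and then $m>0$ by (11). ∎

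### 3 Absence of retrieval at extensive storage

**Proof of Theorem 2.** The expected number of edges is at most $NK/2$, and the coupling on an edge takes at most $p+1$ values. The patterns are independent of each other and of $G$, and they enter symmetrically. So the mutual information $I$ satisfies

$$
p\,I(\xi^1;G,J)\le I(\xi^1,\dots,\xi^p;G,J)=\operatorname{Entropy}(J\mid G)\le\tfrac{NK}2\ln(p+1).
$$

For any positive function $F$ of $\xi^1$ and $(G,J)$, Jensen's inequality gives

$$
\mathbb E\ln F\le I(\xi^1;G,J)+\ln\mathbb E'F,
$$

where under $\mathbb E'$ the pattern $\xi^1$ is drawn independently of $(G,J)$. Take $F=\langle e^{hNM^1}\rangle$. The Gibbs measure depends only on $J$, so $\mathbb E'F=\prod_i\cosh(hx_i)$. This proves (2).

If $p\to\infty$, then $\limsup_N\psi_N(h)/h\le[\ln\cosh(hx)]_\infty/h$. The right side tends to zero as $h\downarrow0$ by dominated convergence, so $m=0$.

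On the ER network with fixed $p$, inequality (2) gives $m\le K\ln(p+1)/(2ph)+h/2$ for every $h>0$. Minimizing over $h$ gives the last claim. ∎

### 4 Replica-symmetric equations at zero temperature

Put $\sigma=\sqrt{ar}$, $y=\hat m/\sigma$, $s=y\sqrt x$ and $\phi(s)=\mathrm{erf}(s/\sqrt2)$. Define

$$
P(y)=[x\,\phi(s)],\qquad D(y)=[\sqrt x\,\phi'(s)].
$$

Then $0<D<1$, because $[\sqrt x]\le1$. Also $yD=[s\phi'(s)]<[\phi(s)]\le P$. The first inequality holds because $\phi$ is strictly concave on $[0,\infty)$. The second follows from $[(x-1)(\phi(y\sqrt x)-\phi(y))]\ge0$ and $[x]=1$.

The solutions of (3) with $\hat m>0$ are therefore exactly

$$
\hat m=P(y),\qquad\sigma=\frac{P(y)}y,\qquad q=1-\frac D{K\sigma},\qquad a=\frac{(\sigma-D)^2}q\qquad(y>0). \tag{12}
$$

Since $0<1-D/\sigma\le q<1$, they satisfy

$$
\sigma-1\le\sqrt a\le\sigma . \tag{13}
$$

These statements also hold with $[\cdot]_\infty$ in place of $[\cdot]$.

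**Proof of Theorem 3(i).** By concavity, $\sigma(y)$ decreases from $\sqrt{2/\pi}\,[x^{3/2}]$ to $0$. So $a(y)$ is continuous and positive, and tends to zero as $y\to\infty$. Put $a_c=\sup_ya(y)$. The claims follow from (13) and the behavior of $[x^{3/2}]$ found in Methods. ∎

**Proof of Theorem 3(ii) at $T=0$.** Since $[x^{3/2}]_\infty=\infty$, we can fix $y_0>0$ with $\sigma(y_0)>\sqrt a+1$ for all large $N$. By (13) and continuity, the given $a$ is attained at some $y>y_0$. There $\hat m=y\sigma\ge y_0\sqrt a$. Also $y\le1/\sqrt a$, so $\hat m\le P(1/\sqrt a)$, whose limit as $N\to\infty$ is below one. ∎

**Proof of Theorem 3(iii).** Let $d=2(\gamma-2)$. The substitution $t=y^{2/\nu}t'$ gives

$$
y^{-d}P(y)=\int_0^{y^{-2/\nu}}\theta t'^{-\nu}\,\phi\big(\sqrt{\theta t'^{-\nu}}\big)\,dt' .
$$

This decreases in $y$, so $yP'\le dP$. Moreover $-y^2D'=y^3P'=[s^3\phi'(s)]_\infty$, and $\max_s s^3\phi'(s)=\sqrt{2/\pi}\,(3/e)^{3/2}<0.93$. Hence

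$$
y^2(\sigma-D)'\le-(1-d)P+\min(d\,y^2P,\ 0.93).
$$

The right side is negative for $y\le1$ if $d<1/2$, and for $y\ge1$ if $(1-d)P(1)>0.93$. Both conditions hold near $\gamma=2$. Indeed, for each fixed $x_0\ge1$, the set $\{x>x_0\}$ has weight $(\theta/x_0)^{\gamma-2}\to1$, so $P(1)\to1$.

With $C=D/\sigma\in(0,1)$, Eq. (12) reads

$$
a=\frac{(\sigma-D)^2}{1-C/K}=\sigma^2\,\frac{(1-C)^2}{1-C/K}.
$$

Where $C'\le0$, the first form shows that $a'<0$. Where $C'\ge0$, the second form does, because $\sigma'<0$ and the last fraction decreases in $C$. Thus $a(y)$ decreases strictly from $\infty$ to $0$, while $\hat m=P(y)$ increases from $0$ to $1$. ∎

### 5 Replica-symmetric equations at positive temperature

**Proof of Theorem 3(ii) at $T>0$.** Write $\eta=b(\sigma\sqrt x\,z+x\hat m)$. Let $g(\hat m,\sigma)$ and $q(\hat m,\sigma)$ be the right sides of the first two equations in (4). Let $\zeta$ be independent of $z$, with distribution function $(1+\tanh bu)/2$. Then

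$$
\mathbb E_z\tanh\eta=\Pr\big(|\zeta+\sigma\sqrt x\,z|<x\hat m\big).
$$

So $g$ increases in $\hat m$. It decreases in $\sigma$, because $\zeta$ has a symmetric unimodal density.

Put $\bar\sigma=\sqrt a+1$. For $x\ge1$, the density of $\zeta+\bar\sigma\sqrt x\,z$ at zero is at least a positive constant times $x^{-1/2}$. Since $[x^{3/2}]_\infty=\infty$, Fatou's lemma shows that $\lim_Ng(\hat m,\bar\sigma)/\hat m\to\infty$ as $\hat m\downarrow0$. We may therefore fix $m_0\in(0,1)$ with $g(m_0,\bar\sigma)>m_0$ for all large $N$.

Gaussian integration by parts gives $\sigma b(1-q)=[\sqrt x\,\mathbb E_z(z\tanh\eta)]\in[0,1]$. Hence the continuous map

$$
(\hat m,\sigma)\longmapsto\big(g,\ \sqrt{aq}+\sigma b(1-q)\big)
$$

sends the rectangle $[m_0,1]\times[0,\bar\sigma]$ into itself. By Brouwer's theorem it has a fixed point. There $q>0$ and $\sigma(1-b+bq)=\sqrt{aq}$, so $r=\sigma^2/a$ solves (4). Finally, $m_0\le\hat m\le g(1,0)=[x\tanh(bx)]$, and the limit of this upper bound is below one. ∎
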